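# Competitive Analysis with a Sample under Arbitrary Downward-Closed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial-order model with a sample of Kaplan, Naori and Raz, an adversary picks $n+h$ candidates. A random set of $h$ of them is shown in advance, and the other $n$ arrive in an order that may depend on this sample. We study online selection in this model under an arbitrary downward-closed constraint and an arbitrary non-negative subadditive objective. Both can be evaluated only on candidates that were already seen.

We give an algorithm with competitive-ratio $\Omega(\min\{1,h/n\}/\log^3 n)$ against an adversary who does not see its coins. For additive objectives it runs in polynomial time, apart from one call to an offline algorithm. For $h\ge 250n^2\ln(2n)$ we give an exponential-time algorithm with ratio $\Omega(1/\log^2 n)$, even against an adversary who sees the coins. This ratio is optimal up to a factor of $O(\log\log n)$. When the constraint is known in advance and the objective is additive, we also obtain the first ratio against the stronger adversary, in exponential time.

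## 1 Introduction

A random arrival order helps an online player in two ways. A prefix of the input is a fair sample of it, and no part of the remaining input is systematically delayed. Kaplan, Naori and Raz [10] introduced the *adversarial-order model with a sample* (AOS), which keeps only the first benefit. The player receives a random *history set* of $h$ candidates. The adversary inspects it and then orders the *online set*, which consists of the other $n$ candidates. For the selection of a single candidate, they showed that the best competitive-ratio is $h/(n+h-1)$ when $h<n$, and essentially $1/2$ when $h\ge n$.

The model was proposed for online problems in general, but later guarantees rely on special structure, such as that of matchings or of large budgets. We ask whether a sample is useful when there is no structure at all. We assume only that subsets of feasible sets are feasible and that the objective is subadditive. The player discovers the constraint and the objective as candidates are revealed. One example is maximum weight independent set in an unknown graph or hypergraph.

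We show that every problem of this kind is, up to a polylogarithmic factor, as easy as selecting one candidate. For every $h\ge1$ we obtain a competitive-ratio of $\Omega(\min\{1,h/n\}/\log^3 n)$ (Theorem 2.6). By [10], the factor $\min\{1,h/n\}$ cannot be avoided. In particular, when $h\ge n$, a random order can improve the ratio of such a problem by a factor of at most $O(\log^3 n)$. For additive objectives, the theorem is a polynomial-time reduction from the online problem to offline approximation.

With a history of nearly quadratic size we obtain $\Omega(1/\log^2 n)$ (Theorem 2.9). This guarantee holds against an *almighty* adversary, who also sees the player's coins. A hardness result of Zhang [19] implies that no history size allows a ratio above $O(\log\log n/\log^2 n)$ (Theorem 2.10). Finally, for known constraints and additive objectives we handle the almighty adversary at every history size (Theorem 3.2). This also gives a single-sample prophet inequality against that adversary.

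| History | Constraint and objective | Adversary sees the coins | Ratio | Ratio for unit values |
|---|---|---|---|---|
| $h\ge n$ | unknown, subadditive | no | $\Omega(1/\log^3 n)$ | $\Omega(1/\log^2 n)$ |
| $h\ge n$ | known, additive | yes | $\Omega(1/\log^3 n)$ | – |
| $h\ge250n^2\ln(2n)$ | unknown, subadditive | yes | $\Omega(1/\log^2 n)$ | $\Omega(1/\log n)$ |
| any $h$ (upper bound) | unknown, additive | no | $O(\log\log n/\log^2 n)$ | $O(\log\log n/\log n)$ |

*Table 1: Summary of the results.*

Our main algorithm takes a good solution on the history set and secretly keeps a random part of it as placeholders. It accepts only candidates that are compatible with the placeholders and with its earlier choices. The difficulty is to decide when to release a placeholder, because the player does not know which part of the input has already passed.

The algorithm releases a member of the offline solution once that member becomes likely to be blocked, where the probability is over the choice of placeholders. An entropy argument shows that at most half of the members are released. The others could have been accepted, with constant probability, at *every* moment. A compression argument transfers this property to many online candidates, and for these the arrival time does not matter.

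### 1.1 Further Related Work

The closest work is that of Rubinstein [14], who gave $\Omega(1/\log^2 n)$-competitive secretary and prophet algorithms for all downward-closed constraints. Rubinstein and Singla treated subadditive objectives [15], and later improved the random-order ratio for additive and XOS objectives to $\Omega(1/\log n)$ [16]. Zhang [19] showed that the prophet ratio, with known independent distributions, is $\Theta(\log\log n/\log^2 n)$.

We borrow two ideas from [14]: testing arrivals against a solution on the sample, and limiting overfitting by accepting few candidates. The secretary algorithms of [14, 16] discard one sample element per arrival, and their analysis uses the symmetry between the two. This symmetry is also present for a prophet instance with labeled samples and a fixed order, as reflected in [16, footnote 2], which invokes the reduction of [4]. It is absent in the AOS model, where history candidates have no positions and the order is chosen after the sample. To our knowledge, no polylogarithmic guarantee for general constraints was known in this model.

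Algorithms with a sample are known for weighted matching [11], for several minimization problems [3], and for graphs of bounded inductive independence [9]. Faw, Singla and Wang [8] convert random-order algorithms into sample-based ones for allocation with large budgets. For matroids, one sample per element gives an optimal prophet inequality [1], and a constant one against an almighty adversary [13].

Several of our tools have precedents. Computing probabilities over an algorithm's own executions is common in contention resolution (e.g., [7]). Lemma 2.3 combines sample compression [12] with the sampling argument behind margin bounds [18]. The potential in Section 2.3 is related to those of [14, 19]. Section 3 is in the spirit of hypergraph containers [6, 17], and its inequality (4) is a form of entropic independence [2].

### 1.2 Organization of the paper

Section 2 defines the problem and proves a lemma that transfers information from the history set to the online set. It then treats short and long histories, and ends with the upper bound. Section 3 treats known constraints, and Section 4 lists open questions.

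## 2 Adversarial Order

The *adversarial-order downward-closed problem with a sample of size $h$* ($h$-AO-DC) is the following game, where $n\ge2$.

1. The adversary chooses a set $C$ of $n+h$ candidates and a non-empty downward-closed family $\mathcal F\subseteq2^C$. He also chooses $f:2^C\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ and $f(X\cup Y)\le f(X)+f(Y)$ for disjoint $X,Y$.
2. The player receives $n$ and a uniformly random $h$-subset $H\subseteq C$. Let $O=C\setminus H$.
3. Knowing $H$, the adversary fixes an order of $O$. An almighty adversary also knows the player's coins.
4. The candidates of $O$ arrive in this order, and each is accepted or rejected irrevocably on arrival. The accepted set must stay in $\mathcal F$. The player may query $\mathcal F$ and $f$ only on sets of candidates she has seen.

For $A\subseteq C$ let $\mathrm{OPT}(A)=\max\{f(X):X\subseteq A,\ X\in\mathcal F\}$. An algorithm is *$c$-competitive* if the expected value of its accepted set is always at least $c\cdot\mathbb E[\mathrm{OPT}(O)]$. By *unit values* we mean $f(X)=|X|$. Candidates have distinct names, which we use to break ties. We write $\lambda=\ln(2n)$ and $X+e=X\cup\{e\}$.

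The function OPT is monotone and subadditive. Partitioning $A$ at random therefore shows that a uniformly random $b$-subset $A'\subseteq A$ satisfies
$$\mathbb E[\mathrm{OPT}(A')]\ge \mathrm{OPT}(A)/\lceil |A|/b\rceil. \tag{1}$$

For $\theta>0$, define the downward-closed family
$$\mathcal F_\theta=\{X\in\mathcal F: f(Z)\ge\theta|Z|\text{ for all }Z\subseteq X\}.$$
The following standard fact reduces value to cardinality.

**Proposition 2.1.** *If $X\in\mathcal F$, $|X|\le n$ and $f(X)>0$, then there are $\theta>0$ and $B\subseteq X$ with $B\in\mathcal F_\theta$ and $\theta|B|\ge f(X)/(2\lambda)$.*

The proof is in Appendix A.1. For unit values we take $\theta=1$ and $B=X$, which saves the factor $2\lambda$.

A *balanced split* $(A,\bar A)$ of a set $U$ is obtained by dividing $U$ into pairs and sending one member of each pair to each side, using independent fair coins. With a uniformly random pairing, $A$ is a uniformly random half of $U$.

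**Proposition 2.2.** *For a balanced split, a fixed set $W\subseteq U$ and $a>0$,*
$$\Pr\big[\,|W\cap A|\ge a\ \text{ and }\ |W\cap\bar A|<a/4\,\big]\le e^{-a/6}.$$

The proof is in Appendix A.2.

Let $v(A)=\max_{c\in A}\mathrm{OPT}(\{c\})$. The *single-choice rule* draws a uniformly random $n$-subset $A\subseteq H$ and ranks candidates by $\mathrm{OPT}(\{c\})$. It accepts the first online candidate that beats all of $A$, provided that this candidate is feasible. With probability at least $1/4$, the best candidate of $A\cup O$ is online and the second best is in $A$. Thus, given $A\cup O$, the rule earns at least $v(A\cup O)/4$ in expectation against any adversary.

Since $\mathrm{OPT}(O)\le n\,v(O)$, this rule settles the case of bounded $n$ when $h\ge n$. We assume below that $n$ is sufficiently large.

### 2.1 From the History Set to the Online Set

Fix a set $U$ of at most $2n^3$ candidates, and families $\mathcal G_\theta\subseteq2^U$ that shrink as $\theta$ grows. A *script* is a sequence $(G_0,\dots,G_{R-1})$ of subsets of $U$, where $R\le n$. In our applications, $G_i$ is the set against which arrivals are tested in stage $i$. For a distribution $\mu$ over scripts, let
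$$p_{\mu,\theta}(e)=\min_{0\le i<R}\ \Pr_\mu[G_i+e\in\mathcal G_\theta].$$

**Lemma 2.3.** *Fix a family $\mathcal S$ of scripts, $\tau\in(0,1]$ and $a>0$, and let $m=\lceil48\lambda/\tau\rceil$. With probability at least $1-|\mathcal S|^m e^{3\lambda-a/6}$, a balanced split $(A,\bar A)$ has the following property. For every $\theta$ and every distribution $\mu$ on $\mathcal S$,*
$$|\{e\in A:p_{\mu,\theta}(e)\ge\tau\}|\ge a\quad\Longrightarrow\quad|\{e\in\bar A:p_{\mu,\theta}(e)\ge\tau/4\}|\ge a/4 .$$

*Proof.* Given $\theta$ and an $m$-tuple of scripts, let $W$ be the set of $e\in U$ such that, for every $i$, at least $\tau m/2$ of the scripts satisfy $G_i+e\in\mathcal G_\theta$. For a fixed tuple, $W$ shrinks as $\theta$ grows, so it takes at most $|U|+1\le e^{3\lambda}$ values. By Proposition 2.2 and a union bound, with the stated probability every such $W$ with $|W\cap A|\ge a$ has $|W\cap\bar A|\ge a/4$.

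Now fix $\theta$ and $\mu$, and draw the $m$ scripts independently from $\mu$. If $p_{\mu,\theta}(e)\ge\tau$, Chernoff's bound gives $\Pr[e\notin W]\le Re^{-\tau m/8}$. If $p_{\mu,\theta}(e)<\tau/4$, the same bound at the minimizing index gives $\Pr[e\in W]\le e^{-\tau m/12}$. Over all $e\in U$, these probabilities sum to at most $2n^4e^{-4\lambda}<1$. Hence some tuple satisfies
$$\{e:p_{\mu,\theta}(e)\ge\tau\}\subseteq W\subseteq\{e:p_{\mu,\theta}(e)\ge\tau/4\},$$
and the implication follows. ∎

The property holds for all $\mu$ at once. We may therefore apply it to a distribution that depends on the split and on the arrival order.

### 2.2 Short History

We first assume $h=n$. The algorithm starts from a set $B\subseteq H$ with $B\in\mathcal F_\theta$. A *pool* is a random subset $T\subseteq B$ that contains each member independently with probability $\rho$.

The algorithm maintains a *live set* $L\subseteq B$. For every possible pool $T$, it also maintains the set $X(T)$ that it would have accepted with that pool. The members of $T\cap L$ are the placeholders. We say that $e$ *fits* a set $G$ if $G+e\in\mathcal F_\theta$. At any moment, let
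$$p(e)=\Pr_T\big[e\text{ fits }X(T)\cup(T\cap L)\big].$$

**Algorithm 1** ($h$-AO-DC for $h=n$)

1. Compute an optimal solution on $H$, and stop if its value is zero. Obtain $\theta$ and $B$ from Proposition 2.1.
2. Set $k=|B|$, $R=\lfloor k/(10^6\lambda^2)\rfloor$ and $\rho=5R/k$. Stop if $R=0$.
3. Draw a secret pool $T^*$. Set $L\leftarrow B$, and $X(T)\leftarrow\emptyset$ for all $T$.
4. When $c$ arrives, reject it if $p(c)<3/100$. Otherwise *shortlist* it and proceed as follows.
   - (a) For every $T$, add $c$ to $X(T)$ if $c$ fits $X(T)\cup(T\cap L)$.
   - (b) Accept $c$ if it was added to $X(T^*)$.
   - (c) Stop if $R$ candidates have been shortlisted.
   - (d) While some $s\in L$ has $p(s)<5/8$, *retire* one such $s$ by removing it from $L$.

For every $T$, the invariant
$$X(T)\cup(T\cap L)\in\mathcal F_\theta \tag{2}$$
holds initially and is preserved by every step. Hence the accepted set is feasible and has value at least $\theta|X(T^*)|$.

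The shortlist and the retirements are determined by $H$ and the arrival order. They do not depend on $T^*$. *Stage $i$* is the period in which $i$ candidates have been shortlisted. To allow for estimation errors later, the analysis uses only two properties.

- **(P1)** A candidate has $p\le3/4$ when it is retired. When step 4(d) ends, every live candidate has $p\ge1/2$.
- **(P2)** Until the algorithm stops, every arrival with $p\ge1/25$ is shortlisted. Every shortlisted arrival has $p\ge1/50$.

In stage 0, every live candidate has $p=1$.

**Lemma 2.4.** *At most $k/2$ candidates are retired.*

*Proof.* Fix the shortlist and the retirements, so that the pool $T$ is the only randomness. Let $X$ be the final value of $X(T)$. It is a subset of the shortlist, so its entropy is at most $R\ln2$. It also determines all earlier values of $X(T)$.

Let $s_1,\dots,s_K$ be the retired candidates, in order. Let $L^j=B\setminus\{s_1,\dots,s_j\}$, and let $b_j$ be the indicator of $s_j\in T$. Let $E_j$ be the indicator that $s_j$ fits $X(T)\cup(T\cap L^j)$ at the moment of its retirement.

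Adding $s_j$ to $T\cap L^j$ or to $T\cap L^{j-1}$ gives the same set. Therefore (P1) gives $\Pr[E_j=1]\le3/4$, and (2) shows that $b_j=1$ implies $E_j=1$. Write the mutual information as an average of relative entropies, and keep only the term of $b_j=1$. This gives
$$I(E_j;b_j)\ge\rho\ln\frac1{\Pr[E_j=1]}\ge\rho\ln\frac43 .$$

Now reveal $T$ in reverse order of retirement: first $T\cap L^K$, and then $b_K,\dots,b_1$. The bit $b_j$ is independent of $T\cap L^j$, and $E_j$ is a function of $X$ and $T\cap L^j$. By the chain rule and data processing,
$$R\ln2\ \ge\ \sum_{j=1}^K I(X;b_j\mid T\cap L^j)\ =\ \sum_{j=1}^K I(X,T\cap L^j;\,b_j)\ \ge\ K\rho\ln\frac43 .$$
Hence $K\le2.5R/\rho=k/2$. ∎

**Lemma 2.5.** *With probability at least $3/4$, a balanced split $(H,O)$ has the following property. For every choice of $\theta$ and of $B\subseteq H$ with $B\in\mathcal F_\theta$, and for every arrival order, the algorithm shortlists $R$ candidates.*

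*Proof.* Only sizes $k$ with $R\ge1$ matter. For such $k$, let $\mathcal S_k$ consist of the scripts of length $R$ that involve at most $21R$ candidates, each appearing in a prefix or a suffix of the script. There are at most $2R\le2n$ prefixes and suffixes, including the empty one. Thus $|\mathcal S_k|\le(2n)^{42R}$.

Apply Lemma 2.3 with $U=C$, $\mathcal G_\theta=\mathcal F_\theta$, $\tau=1/4$ and $a=k/2$. Since $m\le193\lambda$, the failure probability is at most
$$\exp\big(8106R\lambda^2+3\lambda-k/12\big)\le e^{-k/24}.$$
The sum over $k\ge10^6$ is below $1/4$. Fix a split for which no failure occurs.

Suppose that only $j<R$ candidates are shortlisted. For $i\le j$, let $G_i(T)$ be the set $X(T)\cup(T\cap L)$ against which the arrivals of stage $i$ are tested. For $j<i<R$, let $G_i(T)=G_j(T)$. By Markov's inequality, $|T|\le20R$ with probability at least $3/4$, and in that case the script belongs to $\mathcal S_k$. Let $\mu$ be the distribution of the script conditioned on $|T|\le20R$.

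By Lemma 2.4 and (P1), at least $k/2$ history candidates have $p\ge1/2$ in every stage. These have $p_{\mu,\theta}\ge1/4$. It follows that at least $k/8$ online candidates have $p_{\mu,\theta}\ge1/16$. Each of them has
$$p\ge\tfrac34\cdot\tfrac1{16}>\tfrac1{25}$$
in every stage, so it is shortlisted whenever it arrives. This contradicts $j<R\le k/8$. ∎

**Theorem 2.6.** *For every $h\ge1$, there is an $\Omega(\min\{1,h/n\}/\log^3n)$-competitive algorithm for the $h$-AO-DC against an adversary who does not see its coins. For unit values the ratio is $\Omega(\min\{1,h/n\}/\log^2n)$.*

*If $f$ is additive and an offline $\alpha$-approximation algorithm is available, then $\alpha$ times these ratios can be achieved with one call to it and polynomial additional time, using feasibility queries.*

*Proof.* First let $h=n$. Toss a fair coin to choose between Algorithm 1 and the single-choice rule. Let $\Gamma$ be the indicator of the event in Lemma 2.5, and put $\theta=R=0$ if $\mathrm{OPT}(H)=0$.

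The shortlist is independent of $T^*$. By (P2), each shortlisted candidate is accepted with probability at least $1/50$. Since $\theta\le v(C)$, the expected profit is at least
$$\frac{\mathbb E[\Gamma\theta R]}{100}+\frac{v(C)}8\ \ge\ \frac{\mathbb E[\Gamma\theta(R+1)]}{100}\ \ge\ \frac{\mathbb E[\Gamma\cdot\mathrm{OPT}(H)]}{2\cdot10^8\lambda^3}.$$
The sets $H$ and $O$ have the same distribution, and $\mathrm{OPT}(C)\le\mathrm{OPT}(H)+\mathrm{OPT}(O)$. Therefore
$$\mathbb E[\Gamma\cdot\mathrm{OPT}(H)]\ \ge\ \mathbb E[\mathrm{OPT}(H)]-\tfrac14\mathrm{OPT}(C)\ \ge\ \tfrac12\mathbb E[\mathrm{OPT}(O)]. \tag{3}$$
This proves the ratio for $h=n$. Unit values save the factor $2\lambda$.

If $h>n$, keep a uniformly random $n$-subset of $H$. If $h<n$, choose $h$ of the $n$ rounds uniformly at random and reject all other arrivals. The retained arrivals form a uniformly random $h$-subset of $O$, so by (1) we lose a factor of at most $\lceil n/h\rceil$. In both cases, given the union of the retained sets, its split is uniform. The induced order is independent of the remaining coins. Hence the analysis above applies with $\min\{n,h\}$ in place of $n$.

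For additive $f$, use the approximation algorithm in step 1. Proposition 2.1 then amounts to sorting, and membership in $\mathcal F_\theta$ takes one feasibility query. We do not store the sets $X(T)$. Whenever a value of $p$ is needed, we draw $O(\log n)$ fresh pools and replay the recorded shortlist and retirements on each. There are $O(n^2)$ such estimates, and with probability at least $1/2$ all are accurate to within $1/100$. In that case (P1) and (P2) hold. The estimates are independent of $T^*$, and (2) holds regardless of their accuracy. We thus lose only a further factor of 2. ∎

### 2.3 Long History

A longer history lets us use a new distribution of placeholders in every stage. We can then maintain a single accepted set and need no secret.

Let $M=\lceil100\lambda\rceil n^2$ and $\rho=n/M$. We assume $h\ge2M$, and that $n$ is large enough for $M\le n^3$. The algorithm uses a uniformly random $M$-subset $A\subseteq H$.

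For an integer $k\in[1000\lambda,n]$, let $\theta_k$ be the largest $\theta$ with the following property: a uniformly random $n$-subset $Q\subseteq A$ contains a $k$-set of $\mathcal F_\theta$ with probability at least $e^{-k/6}$. If there is no such $\theta$, let $\theta_k=0$.

Given $k$ and $\theta$, let $\mathcal G_\theta$ consist of the sets of $\mathcal F_\theta$ of size at most $k$. For $X\in\mathcal G_\theta$ and $L\subseteq A\setminus X$, define
$$Z(X,L)=\sum_{Y\subseteq L:\ X\cup Y\in\mathcal G_\theta}\rho^{|Y|}.$$
Draw $Y$ with probability proportional to its term in this sum, and let
$$p_{X,L}(e)=\Pr[(X\cup Y)+e\in\mathcal G_\theta].$$

**Algorithm 2** ($h$-AO-DC for $h\ge2M$)

1. Draw $A$. Choose $k$ that maximizes $V=k\theta_k$, and stop if $V=0$.
2. Set $\theta=\theta_k$, $R=\lfloor k/(1000\lambda)\rfloor$, $\tau=k/(20n)$, $X\leftarrow\emptyset$ and $L\leftarrow A$.
3. Repeat $R$ times, or until the input ends:
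   - (a) While some $s\in L$ has $p_{X,L}(s)<\tau$, remove the first such $s$ from $L$.
   - (b) Accept the next arrival $c$ with $p_{X,L}(c)\ge\tau/4$, and set $X\leftarrow X+c$.

**Lemma 2.7.** *Throughout Algorithm 2, $|L|\ge k/(4\rho)$.*

*Proof.* Every $Y\subseteq A$ satisfies $\Pr[Y\subseteq Q]\le\rho^{|Y|}$. Thus $Z(\emptyset,A)$ is at least the expected number of subsets of $Q$ that lie in $\mathcal G_\theta$. This number is at least $e^{-k/6}2^k\ge e^{k/2}$.

For $s\in L$, pair each term $Y\ni s$ with the term $Y\setminus\{s\}$. This shows that $\Pr[s\in Y]=\frac\rho{1+\rho}\,p_{X,L}(s)$. A removal therefore multiplies $Z$ by at least $1-\rho\tau$. All removals together multiply it by at least $(1-\rho\tau)^M\ge e^{-k/10}$.

Accepting $c$ multiplies $Z$ by exactly $p_{X,L}(c)\ge\tau/4\ge1/n$. At all times, then,
$$e^{\rho|L|}\ \ge\ Z(X,L)\ \ge\ e^{k/2-k/10-R\lambda}\ \ge\ e^{k/4}.\qquad∎$$

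For the analysis, form $\bar A$ by adding to $O$ a uniformly random $(M-n)$-subset of $H\setminus A$. Condition on $U=A\cup\bar A$.**Lemma 2.8.** *With probability at least $1-n^{-10}$, the split $(A,\bar A)$ has the following property. If $V>0$, then with probability at least $1/2$ over $O$, Algorithm 2 accepts $R$ candidates in every arrival order.*

*Proof.* For each $k$, apply Lemma 2.3 with $a=k/(4\rho)\ge25\lambda nk$ to all scripts that consist of $R$ sets of size at most $k$. There are at most $e^{3\lambda kR}$ such scripts, and $m\le961\lambda n/k$. The failure probability is at most
$$\exp\big(2883\lambda^2nR+3\lambda-25\lambda nk/6\big)\le e^{-\lambda nk}.$$
The sum over $k$ is below $n^{-10}$. Fix a split for which no failure occurs.

Let $x=(x_1,\dots,x_j)$, with $j<R$, be a sequence from $\bar A$ that the algorithm would accept if it arrived. The states $(X_i,L_i)$, $0\le i\le j$, used in step 3(b) depend only on $A$ and $x$. Define
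$$W(x)=\{e\in\bar A:\ p_{X_i,L_i}(e)\ge\tau/4\text{ for all }i\le j\}.$$
Let $\mu$ be the distribution of the script with $G_i=X_i\cup Y_i$, where the sets $Y_i$ are drawn independently as above. Pad the script by repeating $G_j$. Every member of $L_j$ has $p_{\mu,\theta}\ge\tau$. By Lemma 2.7 and the choice of the split, $|W(x)|\ge k/(16\rho)$.

Given the split, $O$ is a uniformly random $n$-subset of $\bar A$. Hence $|W(x)\cap O|$ has mean at least $k/16$. By Chernoff's bound for sampling without replacement, it falls below $k/32$ with probability at most $e^{-k/128}$. There are at most $M^R\le e^{3k/1000}$ sequences $x$. So with probability at least $1/2$, all of them satisfy $|W(x)\cap O|\ge k/32$.

In this event, suppose that the input ends with an accepted sequence $x$ of length less than $R$. Every member of $W(x)\cap O$ was accepted when it arrived. Thus $k/32<R$, which is false. ∎

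**Theorem 2.9.** *For $h\ge250n^2\ln(2n)$, there is an $\Omega(1/\log^2n)$-competitive algorithm for the $h$-AO-DC against an almighty adversary. For unit values the ratio is $\Omega(1/\log n)$.*

*Proof.* Toss a fair coin to choose between Algorithm 2 and the single-choice rule. Let $\Gamma$ be the indicator of the event in Lemma 2.8. Since $\theta R\ge V/(2000\lambda)$, the expected profit is at least
$$\frac{\mathbb E[\Gamma V]}{8000\lambda}+\frac{\mathbb E[v(O)]}8 .$$

Let $Q$ be a uniformly random $n$-subset of $A$, and note that it is distributed as $O$. Call $Q$ *rare* if, for some $k\ge1000\lambda$, it contains a $k$-set of $\mathcal F_\theta$ with $\theta>\theta_k$. By the definition of $\theta_k$, this has probability at most $\sum_{k\ge1000\lambda}e^{-k/6}\le n^{-10}$.

Apply Proposition 2.1 to an optimal solution on $Q$. If the resulting set $B$ has fewer than $1000\lambda$ members, then $\theta|B|\le1000\lambda\,v(Q)$. Otherwise $\theta|B|\le V$, unless $Q$ is rare. Hence
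$$\mathrm{OPT}(Q)\le2000\lambda^2v(Q)+2\lambda\Gamma V+\mathrm{OPT}(U)\cdot\mathbf 1[\Gamma=0\text{ or }Q\text{ is rare}].$$
By (1), $\mathrm{OPT}(U)\le2n^2\,\mathbb E[\mathrm{OPT}(Q)\mid U]$. The last term therefore has expectation at most $\frac12\mathbb E[\mathrm{OPT}(Q)]$, and
$$\mathbb E[\mathrm{OPT}(O)]\le4000\lambda^2\,\mathbb E[v(O)]+4\lambda\,\mathbb E[\Gamma V].$$
The ratio follows. Unit values again save the factor $2\lambda$. ∎

We next show that a longer history cannot help much more. In a *Bernoulli prophet instance*, elements $1,\dots,n$ arrive in this order under a known downward-closed constraint. Element $i$ independently has value $w_i$ with probability $p_i$, and value zero otherwise. All $w_i$ and $p_i$ are known.

Zhang [19, Theorem 3.1] constructs such instances on which every online algorithm earns an $O(\log\log n/\log^2n)$ fraction of the expected optimum. With all $w_i=1$, the example of [5] gives $O(\log\log n/\log n)$.

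**Theorem 2.10.** *For every $h$, a $c$-competitive algorithm for the $h$-AO-DC with additive objectives yields a $c/6$-competitive algorithm for every Bernoulli prophet instance on $n$ elements. Consequently $c=O(\log\log n/\log^2n)$. For unit values, $c=O(\log\log n/\log n)$.*

*Proof.* Draw $n+h$ candidates independently. Each is a copy of element $i$, of value $w_i$, with probability $p_i/(2n)$, and is a dummy otherwise. A set is feasible if it consists of copies of distinct elements that form a feasible set. The adversary presents the copies in the order of their elements, and the dummies last.

The history is independent of the online set, so a player in the prophet instance can generate it herself. Let $K_i$ be the number of online copies of $i$. Given $K_1,\dots,K_{i-1}$, this number is binomial with mean at most $p_i$. In particular, it is positive with conditional probability at most $p_i$. The player can therefore draw $K_i$ from its correct conditional distribution in such a way that $K_i>0$ only when element $i$ takes the value $w_i$. She feeds the copies to the algorithm, and accepts $i$ if it accepts a copy. She earns at least $c\cdot\mathbb E[\mathrm{OPT}(O)]$.

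To bound this quantity, consider a Poisson number $D$ of candidates, with mean $n$. The elements then appear independently, with probabilities $1-e^{-p_i/2}\ge p_i/3$. The expected optimum is thus at least a third of that of the prophet instance. By subadditivity, it is at most $\mathbb E\lceil D/n\rceil\cdot\mathbb E[\mathrm{OPT}(O)]\le2\,\mathbb E[\mathrm{OPT}(O)]$. ∎

## 3 Known Constraints

In this section the player knows $C$ and $\mathcal F$ in advance, and $f$ is additive with unknown values. She can then prepare a small collection of strategies before seeing any value, and use the history only to choose among them. We first assume $h=n$ and write $N=2n$.

Fix $k$ and $1\le R\le k/4$. A *plan* assigns a set $W(x)\subseteq C$ to every *playable* sequence $x$ of length less than $R$. The empty sequence is playable, and $(x,e)$ is playable when $x$ is playable and $e\in W(x)$. We require that:

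- $W(x)$ is disjoint from $x$;
- $W(x,e)\subseteq W(x)$;
- every playable sequence forms a feasible set.

A plan *covers* a $k$-set $S$ if $|W(x)\cap S|\ge k/4$ for all playable $x$ of length less than $R$.

**Lemma 3.1.** *Let $\Lambda=9R\ln(2N)$. For every non-empty family $\mathcal K$ of feasible $k$-sets, some plan covers at least a $\frac12N^{-\Lambda}$ fraction of $\mathcal K$.*

*Proof.* Let $q$ be a probability vector on $C$ that maximizes
$$P(q)=\sum_{S\in\mathcal K}\ \prod_{e\in S}q_e^{\Lambda/k}.$$
Let $\nu$ be the distribution on $\mathcal K$ proportional to the terms of this sum. Each term is at most 1, and $P(q)\ge|\mathcal K|N^{-\Lambda}$ by comparison with the uniform vector. Hence $\nu(S)\le N^\Lambda/|\mathcal K|$, and it suffices to cover a family of $\nu$-measure $1/2$.

For any $W\subseteq C$, double $q$ on $W$ and renormalize. This cannot increase $P$, so
$$\mathbb E_{S\sim\nu}\big[2^{\Lambda|S\cap W|/k}\big]\le(1+q(W))^\Lambda. \tag{4}$$
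By Markov's inequality, every $W$ with $q(W)\le1/2$ satisfies
$$\nu\big(|S\cap W|\ge3k/4\big)\le(1.5\cdot2^{-3/4})^\Lambda\le e^{-\Lambda/9}=(2N)^{-R}. \tag{5}$$

We build the plan recursively. For a sequence $x$ of length $j$, we start with a set $W$ and a subfamily of $\mathcal K$ of measure at least $(2N)^{-j}$. Every member $S$ of the subfamily satisfies $x\subseteq S\subseteq x\cup W$. For the empty sequence, we start with $C$ and $\mathcal K$.

While some $e\in W$ lies in remaining members of total measure less than $(2N)^{-j-1}$, delete $e$ and those members. Let $W(x)$ be the resulting set. At most $N$ deletions occur, so the remaining members have measure at least $\frac12(2N)^{-j}$. For $e\in W(x)$, start the recursion for $(x,e)$ with $W(x)\setminus\{e\}$ and the remaining members that contain $e$. Every playable sequence lies in a member of $\mathcal K$, so this defines a plan.

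The members that remain at $x$ have $k-j\ge3k/4$ elements in $W(x)$, and their measure exceeds $(2N)^{-R}$. By (5), $q(W(x))>1/2$. Applying (5) to the complement of $W(x)$ gives
$$\nu\big(|S\cap W(x)|<k/4\big)\le(2N)^{-R}.$$
A union bound over the at most $(2N)^{R-1}$ sequences $x$ completes the proof. ∎

**Theorem 3.2.** *If $C$ and $\mathcal F$ are known in advance and $f$ is additive, then for every $h\ge1$ there is an $\Omega(\min\{1,h/n\}/\log^3n)$-competitive algorithm against an almighty adversary.*

*Proof.* Let $h=n$. For each $k$ with $R=\lfloor k/(1000\lambda^2)\rfloor\ge1$, apply Lemma 3.1 repeatedly to the feasible $k$-sets that are not yet covered. There are at most $2^N$ such sets, so $N^{\Lambda+2}$ plans cover all of them. These plans do not depend on $H$.

Consider the sets $W(x)\cap\{c:f(\{c\})\ge\theta\}$, over all these plans, sequences $x$ and thresholds $\theta$. Their number is at most
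$$N^{\Lambda+2}(2N)^R(N+1)\le e^{19R\lambda^2}.$$
By Proposition 2.2, except with probability $e^{19R\lambda^2-k/24}\le e^{-k/50}$, each of them that has $k/4$ members in $H$ also has a member in $O$. With probability at least $3/4$, this holds for all $k$ simultaneously.

The algorithm obtains $\theta$ and $B\subseteq H$ as in Algorithm 1, and sets $k=|B|$. If $R\ge1$, it picks one of the plans that covers $B$. When its accepted sequence is $x$, it accepts the next arrival in $W(x)$ of value at least $\theta$. It stops after $R$ acceptances.

Suppose that the event above holds and the input ends with $|x|<R$. Since the plan covers $B$, the set $W(x)$ contains an online candidate $c$ of value at least $\theta$. The sets of the plan are nested, so $c$ was accepted on arrival. But $W(x)$ is disjoint from $x$, a contradiction. The profit is therefore at least $\theta R$ in every order.

Mixing with the single-choice rule and using (3), as in Theorem 2.6, gives the ratio. For $h\ne n$, the player knows the names in $O$. She can therefore retain uniformly random subsets of $H$ and $O$ of size $\min\{n,h\}$, and apply (1). ∎

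### 3.1 The Relation to Single-Sample Prophet Inequalities

**Corollary 3.3.** *Consider a known downward-closed constraint on $n$ elements with independent non-negative values and an additive objective. Given one sample of each value, there is an $\Omega(1/\log^3n)$-competitive algorithm against an adversary who sees all samples, values and coins.*

*Proof.* Use the ground set $[n]\times\{0,1\}$. A set is feasible if it projects injectively onto a feasible set. For each element, toss a fair coin to decide which copy carries the sample and which carries the online value. Given the values of all copies, $(H,O)$ is a balanced split. The proof of Theorem 3.2 for $h=n$ uses nothing else about the split. ∎

## 4 Discussion

For every sample size, the best ratio for arbitrary downward-closed constraints is within a factor of $O(\log^3 n)$ of the best ratio for a single choice. For histories of size $\Omega(n^2\log n)$, we determined it up to a factor of $O(\log\log n)$.

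We do not determine the exponent for $h=n$, where the ratio lies between $\Omega(1/\log^3n)$ and $O(\log\log n/\log^2n)$. The extra logarithm comes from Lemma 2.3, which describes $\Theta(\log n)$ executions of the algorithm rather than one.

Algorithm 1 relies on a secret pool. Algorithm 2 avoids this with a long history, and Section 3 avoids it with a known constraint. It remains open whether a polylogarithmic ratio is possible against an almighty adversary when $h=n$ and the constraint is unknown. It is also open whether the ratio of Theorem 2.9 can be achieved in polynomial time, given an offline algorithm.

## A Omitted Proofs

### A.1 Proof of Proposition 2.1

Let $X_0=X$. While $X_j\ne\emptyset$, choose a non-empty $Z_j\subseteq X_j$ that minimizes $\theta_j=f(Z_j)/|Z_j|$, and let $X_{j+1}=X_j\setminus Z_j$. Whenever $\theta_j>0$, we have $X_j\in\mathcal F_{\theta_j}$. By subadditivity,
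$$f(X)\le\sum_j\theta_j|Z_j|\le\Big(\max_j\theta_j|X_j|\Big)\sum_j\frac{|Z_j|}{|X_j|}\le\Big(\max_j\theta_j|X_j|\Big)\sum_{i=1}^n\frac1i .$$
The last sum is at most $2\lambda$. Take $\theta=\theta_j$ and $B=X_j$ for the maximizing $j$. ∎

### A.2 Proof of Proposition 2.2

Let $z=|W|$, and assume $z\ge a$, since otherwise the event is empty. The event implies $|W\cap\bar A|<z/5$. The variable $|W\cap\bar A|$ has mean $z/2$, and it is a constant plus a sum of at most $z$ independent fair bits. By Hoeffding's inequality, the probability is at most $e^{-2(0.3)^2z}\le e^{-a/6}$. ∎
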